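\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\od}{\overline{d}}
\newcommand{\os}{\overline{s}}
\newcommand{\GW}{G^{\mathrm{W}}}
\newcommand{\GO}{G^{\mathrm{opt}}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{The Optimality Gap of Whittle's Index Jamming Against\\ Heterogeneous Real-Time Monitoring Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an adversary that can jam $M$ of the $N$ independent memoryless channels connecting a set of sources to a remote monitor. For the expected age of incorrect information, Kriouile \emph{et al.} solved the single-source problem and proposed Whittle's index policy as a heuristic for multiple sources. We bound the optimality gap of this policy, with ties broken in a fixed order. All subsystems may differ, and their penalties may be any nondecreasing functions of the age with finite means under permanent jamming. If every channel delivers a packet with probability at least $\delta$ even when jammed, the policy achieves at least a fraction $1-C\delta^{-7}/\sqrt{M}$ of the largest possible increase in the average penalty, where $C$ is an absolute constant. No global attractor assumption is needed, and $N$ does not enter the bound. For fixed $\delta$ and almost every limiting ratio $M/N$, the total gap is exponentially small for finitely many classes, and is bounded in expectation for i.i.d.\ subsystems with uniformly bounded mean penalties. Conversely, for large $M$ and small $\delta$, we construct networks with a relative gap of order at least $\min\{1,\sqrt{\log(1/\delta)/M}\}$. Hence, the worst-case relative gap has exact order $1/\sqrt{M}$ for each fixed small $\delta$.
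\end{abstract}

\begin{IEEEkeywords}
age of incorrect information, cyber-physical systems, jamming policies, optimality gap, restless bandits, Whittle's index.
\end{IEEEkeywords}

\section{Introduction}

A cyber-physical system acts on the information that its sensors deliver, and it is only as reliable as the links that carry this information. A denial-of-service attack exploits this dependence by blocking status updates. To assess how vulnerable a monitoring system is, one needs the largest damage that an adversary with limited resources can cause. A heuristic attack gives only a lower bound on this damage, unless one also knows how far the heuristic is from optimal. We study this question for an adversary that must choose, at each time, $M$ out of $N$ channels to jam.

Our starting point is the work of Kriouile, Assaad, Alloum, and Soleymani~\cite{source}. There, the damage is measured by the age of incorrect information (AoII)~\cite{aoii}. The adversary overhears the acknowledgments but, unlike in~\cite{omniscient}, does not see the sources, so its reward is the expected AoII (EAoII). For one source, they prove that a threshold policy is optimal and identify the threshold. For several sources, they formulate a restless multi-armed bandit (RMAB), derive Whittle's index~\cite{whittle}, and jam the $M$ channels with the highest indices. The quality of this policy is supported by simulations and by results for other models, but no bound on its optimality gap is given.

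The closest earlier result is due to Ren \emph{et al.}~\cite{ren}, who use the same channel and attack model with the error of a remote Kalman filter as the reward. They establish threshold structures, show that a myopic policy is optimal for identical subsystems, and state in their Theorem~3 that the index policy is asymptotically optimal as $M$ and $N$ grow. That theorem gives neither a rate nor a bound for a finite network. For the opposite problem of minimizing the age of information, Kriouile \emph{et al.}~\cite{twoclass} prove asymptotic optimality of Whittle's policy with two classes of users.

General results on RMABs concern finite state spaces and budgets proportional to $N$. Weber and Weiss~\cite{weber} and Verloop~\cite{verloop} prove asymptotic optimality for one or finitely many classes, assuming that the fluid limit has a global attractor. Gast \emph{et al.}~\cite{gast} obtain an exponentially small gap under an assumption of this kind and a non-degeneracy condition. Later works avoid the attractor assumption by changing the policy. For identical arms, they reach a gap per arm of $O(1/\sqrt N)$ under a synchronization condition~\cite{ftva}, and smaller gaps under non-degeneracy and local stability~\cite{twoset,hong26}. For fully heterogeneous arms, they reach $O(1/\sqrt N)$ under a mixing condition~\cite{zhang}; see also~\cite{mpc}. These results do not bound the gap of the policy of~\cite{source}.

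\subsection{Overview and Organization}
We call the increase in the average penalty caused by an attack its \emph{gain}. Let $\GW$ and $\GO$ be the gains of Whittle's policy and of an optimal policy, and let $\delta>0$ be a lower bound on the delivery probabilities of jammed channels. Our main result, Theorem~\ref{th:main}, implies that
\begin{equation*}
\GW\ge\Big(1-\frac{C}{\delta^{7}\sqrt M}\Big)\GO
\end{equation*}
with an absolute constant $C$. This holds for every $N>M$ and all nondecreasing age penalties with finite means under permanent jamming, when ties are broken by channel label. The penalties may be unbounded and may have unrelated scales. The theorem itself depends on the instance, and it yields smaller gaps for typical large networks (Corollary~\ref{cor:generic}). Theorem~\ref{th:lower} shows, within the EAoII model of~\cite{source}, that the order $1/\sqrt M$ is exact for each fixed small $\delta$, and that some dependence on $\delta$ is necessary. We do not determine the best dependence on $\delta$.

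Section~\ref{sec:single} refines the single-source result of~\cite{source} into a two-sided estimate of the loss of an arbitrary policy. Section~\ref{sec:multi} proves the main result. Section~\ref{sec:lower} gives the worst-case networks, and Section~\ref{sec:conclusion} concludes.

\section{Single-Source Scenario}\label{sec:single}
This section describes one subsystem and quantifies the price of each deviation from the optimal threshold. We write $\N=\{0,1,\dots\}$ and $x^+=\max\{x,0\}$.

\subsection{Networked System Model}
A source sends a packet in every slot. Without an attack, the packet is decoded with probability $p\in(0,1)$. The adversary chooses $d(t)\in\{0,1\}$, and an attempt to jam, $d(t)=1$, succeeds with probability $q\in(0,1)$. Put
\begin{equation*}
a=1-p,\qquad \delta=p(1-q),\qquad b=1-\delta=a+pq .
\end{equation*}
It is convenient to attach independent \emph{marks} to the slots. A mark is \emph{lost}, \emph{weak}, or \emph{strong} with probabilities $a$, $pq$, and $\delta$. The age $k(t)$ is \emph{reset}, i.e., $k(t+1)=0$, if the mark of slot $t$ is strong, or if it is weak and $d(t)=0$. Otherwise, $k(t+1)=k(t)+1$. A policy is causal if $d(t)$ depends only on earlier marks and on independent randomness. This includes all policies based on overheard acknowledgments.

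\subsection{Performance Index and Its Dynamics}
The monitor incurs a penalty $s_k$ at age $k$. For a symmetric binary Markov source with flipping probability $r\in(0,1/2]$, the EAoII is~\cite{source}
\begin{equation}\label{eq:eaoii}
s_k=\frac{1+(1-2r)^{k+1}-2(1-r)^{k+1}}{2r}.
\end{equation}
Throughout the paper, we require only the following.

\begin{assumption}\label{as:pen}
We have $s_0=0$, $\sigma_j:=s_j-s_{j-1}\ge0$ for all $j\ge1$, and $\sum_k b^ks_k<\infty$.
\end{assumption}

This holds for~\eqref{eq:eaoii}, where $\sigma_j=(1-r)^j-(1-2r)^j$. It also holds for the age of information and, after subtracting a constant, for the estimation error in~\cite{ren}.

A \emph{steady state} of a policy is a limit, along a sequence of horizons, of the time-averaged laws of $(k(t),d(t))$. The age never exceeds the age under permanent jamming. At time $t$, the latter has mass $\delta b^k$ at each $k<t$ and mass $b^t$ at $k(0)+t$. Thus, the ages are tight and the penalties are uniformly integrable. Every sequence of horizons therefore has a subsequence along which the laws and the average penalties converge.

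For a steady state $(k,d)$, let
\begin{equation*}
F_j=\Pr(k\ge j),\qquad y_j=\Pr(k\ge j,\,d=1),\qquad z_j=\Pr(k\ge j,\,d=0).
\end{equation*}
The dynamics give $F_0=1$ and
\begin{equation}\label{eq:balance}
F_{j+1}=aF_j+pq\,y_j=bF_j-pq\,z_j .
\end{equation}
The policy with threshold $n\in\N\cup\{\infty\}$ jams exactly when $k\ge n$. Let $\os_n$ be its average penalty. As in~\cite{source}, solving~\eqref{eq:balance} shows that it jams a fraction
\begin{equation*}
\od_n=a^nw_n,\qquad w_n=\frac{1}{1-q+qa^n}\in\Big[1,\frac1{1-q}\Big],
\end{equation*}
of the time, where $a^\infty=0$. For finite $n$, its age equals $n$ with probability $\delta\od_n$, and
\begin{equation}\label{eq:decay}
\od_{n+1}=(1-\delta w_{n+1})\od_n\le(1-\delta)\od_n .
\end{equation}

\subsection{Problem Statement}
The gain of a steady state is $G=\E[s_k]-\os_\infty$, and its jamming rate is $\od=\Pr(d=1)$. Jamming can only increase the age, so $G\ge0$. Given an energy cost $\lambda\ge0$, the adversary maximizes $G-\lambda\od$.

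\subsection{Optimal Jamming Policy}
\begin{definition}
For $k\ge-1$ and $\mu\ge0$, let
\begin{equation}\label{eq:index}
W(k)=q\sum_{j\ge1}\sigma_j\big(1-a^{\min\{j,k+1\}}\big)\,b^{(j-k-1)^+},
\qquad n(\mu)=\min\{k\in\N:W(k)>\mu\},
\end{equation}
with $\min\emptyset=\infty$. In particular, $W(-1)=0$.
\end{definition}

The next lemma shows that $W$ is nondecreasing and limits its growth.

\begin{lemma}\label{lem:index}
For $n\in\N$ and $0\le k\le m<\infty$,
\begin{align}
w_n\big(W(n)-W(n-1)\big)&=pq\sum_{j>n}\sigma_jb^{j-n-1},\label{eq:increment}\\
W(k)&\ge\delta\, b^{m-k}\,W(m).\label{eq:growth}
\end{align}
\end{lemma}
\begin{IEEEproof}
The coefficient of $\sigma_j$ in $W(n)-W(n-1)$ vanishes for $j\le n$. For $j>n$, it equals
$qb^{j-n-1}[1-a^{n+1}-b(1-a^n)]=pq\,b^{j-n-1}/w_n$. This proves~\eqref{eq:increment}. Inequality~\eqref{eq:growth} holds term by term, since $1-a^{\min\{j,k+1\}}\ge p\ge\delta$ and $(j-k-1)^+\le m-k+(j-m-1)^+$.
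\end{IEEEproof}

\begin{theorem}\label{th:single}
Under Assumption~\ref{as:pen}, for every $\lambda\ge0$ and every steady state of a causal policy,
\begin{equation}\label{eq:loss}
G-\lambda\od=\int_\lambda^\infty\od_{n(\mu)}\,d\mu-L,\qquad\text{where}\quad R\le L\le\frac{R}{1-q}
\end{equation}
and
\begin{equation*}
R=\int_0^\lambda\Pr\big(k<n(\mu),\,d=1\big)\,d\mu+\int_\lambda^\infty\Pr\big(k\ge n(\mu),\,d=0\big)\,d\mu
=\E\big[(\lambda-W(k))^+d+(W(k)-\lambda)^+(1-d)\big].
\end{equation*}
In particular, a steady state is optimal if and only if, almost surely, $d=1$ when $W(k)>\lambda$ and $d=0$ when $W(k)<\lambda$.
\end{theorem}
\begin{IEEEproof}
The second form of~\eqref{eq:balance} gives $F_j=b^j-pq\sum_{n<j}b^{j-n-1}z_n$. Multiply by $\sigma_j$, sum over $j$, and apply~\eqref{eq:increment}. Since $n(\mu)=n$ exactly when $W(n-1)\le\mu<W(n)$, we obtain, with $z_\infty=0$,
\begin{equation}\label{eq:reward}
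\E[s_k]=\os_0-\int_0^\infty w_{n(\mu)}z_{n(\mu)}\,d\mu .
\end{equation}

Next, put $u_n=\Pr(k<n,\,d=1)$, so that $z_n=F_n-\od+u_n$. The first form of~\eqref{eq:balance} gives $F_n=a^n+pq\sum_{j<n}a^{n-1-j}y_j$. In this sum, $\od-u_n\le y_j\le\od$, and the coefficients add up to $q(1-a^n)=1-1/w_n$. Hence,
\begin{equation}\label{eq:conservation}
w_nz_n=\od_n-\od+e_n,\qquad u_n\le e_n\le w_nu_n .
\end{equation}
This also holds for $n=\infty$, with $e_\infty=u_\infty=\od$.

For the policy that never jams, \eqref{eq:reward} and~\eqref{eq:conservation} give $\os_0-\os_\infty=\int_0^\infty\od_{n(\mu)}\,d\mu$, so this integral is finite. Substituting this identity in~\eqref{eq:reward}, and using~\eqref{eq:conservation} for $\mu<\lambda$, yields the equality in~\eqref{eq:loss} with
\begin{equation*}
L=\int_0^\lambda e_{n(\mu)}\,d\mu+\int_\lambda^\infty w_{n(\mu)}z_{n(\mu)}\,d\mu .
\end{equation*}
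The bounds on $L$ follow from $1\le w_n\le1/(1-q)$. The second expression for $R$ follows because $k\ge n(\mu)$ is equivalent to $W(k)>\mu$. Finally, the threshold $n(\lambda)$ attains $R=0$.
\end{IEEEproof}

\begin{remark}
The thresholds $n$ and $n+1$ are both optimal at $\lambda=W(n)$. Thus, $W(n)=(\os_{n+1}-\os_n)/(\od_{n+1}-\od_n)$ is Whittle's index, and Theorem~\ref{th:single} recovers the optimal thresholds and the index in~\cite[Theorems 1--3]{source}. Identities of the type~\eqref{eq:reward}--\eqref{eq:conservation} go back to the partial conservation laws of Ni\~no-Mora~\cite{pcl}. What we need below is the estimate of $L$, because a hard budget forces deviations from the thresholds.
\end{remark}

\section{Multi-Source Scenario}\label{sec:multi}
We now bound how often, and at what price, Whittle's policy deviates from the single-source thresholds. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

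\subsection{Problem Statement}
There are $N$ subsystems with independent marks. Subsystem $i$ has parameters $p_i,q_i\in(0,1)$ and its own penalty satisfying Assumption~\ref{as:pen}. We add the label $i$ to the notation of Section~\ref{sec:single}. From now on, $\delta$ is any number with $0<\delta\le\min_i\delta_i$. At most $M$ channels can be jammed in each slot, where $1\le M<N$. The gain of a policy is the limit inferior of its expected time-averaged total penalty, minus $\sum_i\os^i_\infty$. Its supremum over feasible causal policies is $\GO$.

We order the pairs $(i,k)$ lexicographically by $(W_i(k),i,k)$. This is a total order, and it increases with $k$ for each $i$. \emph{Whittle's policy} jams the set $J(t)$ of the $M$ subsystems whose pairs $(i,k_i(t))$ are highest. A slot in which all marks are strong resets all ages. Therefore, with marks indexed by $\mathbb Z$, the ages under this policy have a stationary version that is a function of the past marks, and a trajectory from any initial state eventually coincides with it. We work with this version, and denote its gain by $\GW$.

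\subsection{Lagrangian Relaxation}
\begin{definition}
A \emph{cut} is a vector $\bm n\in(\N\cup\{\infty\})^N$ such that $\{(i,k):k\ge n_i\}$ is closed upward in the above order. Its \emph{load} and its \emph{count} are
\begin{equation*}
\ell(\bm n)=\sum_i\od^i_{n_i},\qquad H_{\bm n}(t)=\big|\{i:k_i(t)\ge n_i\}\big| .
\end{equation*}
\end{definition}

Any two cuts are comparable componentwise, and the load is strictly decreasing in the cut. For every cut, Whittle's policy satisfies
\begin{equation}\label{eq:priority}
\big|\{i\in J(t):k_i(t)<n_i\}\big|=(M-H_{\bm n}(t))^+,\qquad
\big|\{i\notin J(t):k_i(t)\ge n_i\}\big|=(H_{\bm n}(t)-M)^+ .
\end{equation}

The vector $\bm n(\mu)=(n_i(\mu))_i$ is a cut. Its load $D(\mu)=\ell(\bm n(\mu))$ is the demand for jamming at price $\mu$. The function $D$ is nonincreasing, right-continuous, and integrable. Define
\begin{equation}\label{eq:dual}
\lambda^*=\min\{\mu\ge0:D(\mu)\le M\},\qquad
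G^*=\lambda^*M+\int_{\lambda^*}^\infty D(\mu)\,d\mu=\int_0^\infty\min\{D(\mu),M\}\,d\mu .
\end{equation}
Let $Q(\mu)=(M-H_{\bm n(\mu)}(0))^+$ for $\mu<\lambda^*$, and $Q(\mu)=(H_{\bm n(\mu)}(0)-M)^+$ for $\mu\ge\lambda^*$.

\begin{proposition}\label{prop:gap}
We have $0\le\GW\le\GO\le G^*$ and
\begin{equation}\label{eq:gap}
G^*-\GW\le\frac1\delta\int_0^\infty\E[Q(\mu)]\,d\mu .
\end{equation}
\end{proposition}
\begin{IEEEproof}
Take a sequence of horizons along which all subsystems converge to steady states, and sum~\eqref{eq:loss} with $\lambda=\lambda^*$. The total gain is at most $G^*-\sum_iL_i$, with equality if exactly $M$ channels are always jammed. Now use $L_i\ge0$, $1-q_i\ge\delta$, and~\eqref{eq:priority}.
\end{IEEEproof}

\begin{lemma}\label{lem:cuts}
For $0<y\le N$, there is a largest cut $\bm n[y]$ with load at least $y$. Its load is at most $y+1$.
\end{lemma}
\begin{IEEEproof}
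The componentwise supremum of the cuts with load at least $y$ is a cut. Its load is at least $y$, because the cuts form a chain and $\od^i_n\to\od^i_\infty$ as $n\to\infty$. In particular, it has a finite component. Removing the lowest of its pairs $(i,n_i)$ gives a strictly larger cut and reduces the load by at most one. The reduced load is below $y$.
\end{IEEEproof}

We put $\bm n[y]=\bm n[N]=\bm 0$ for $y>N$.

\subsection{Concentration Under Whittle's Index Jamming Policy}
The difficulty is that jamming a young subsystem creates demand later, with a delay that depends on the subsystem. Such delayed feedback could sustain oscillations. We exclude this with a slowly rising barrier: a sequence of cuts that starts at $\bm 0$ and below which the policy is unlikely ever to jam. Independent single-source copies are used as a reference, as in~\cite{ftva}, but here they appear only in the analysis.

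Put
\begin{equation*}
\kappa=\frac{\delta^2}{100},\qquad\Delta_*=\frac{\sqrt M}{\kappa},\qquad\varphi(\Delta)=\frac{\delta^2\Delta^2}{48(M+\Delta)} .
\end{equation*}
In this subsection, we assume that $\delta^4M\ge10^4$, i.e., $\Delta_*\le M$. The other case is treated in the proof of Theorem~\ref{th:main}. Then $\kappa\varphi(\Delta_*)\ge\delta^2/(96\kappa)\ge1$. Also, $\varphi(x\Delta)\ge x\varphi(\Delta)$ for $x\ge1$. We use Bernstein's inequality in the following form: if $Y$ is a sum of independent Bernoulli variables and $\E Y\le m$, then
\begin{equation}\label{eq:bernstein}
\max\big\{\Pr(Y\ge\E Y+x),\ \Pr(Y\le\E Y-x)\big\}\le\exp\Big(-\frac{x^2}{2m+x}\Big),\qquad x>0 .
\end{equation}

Let $\nu_i(t)$ be the age that subsystem $i$ would have, with the same marks, if it were never jammed. Let $S(t)$ be the set of subsystems with a strong mark in slot $t$. Let $A_{\bm n}(t)$ be the set that would be jammed at time $t$ if each subsystem $i$ used the threshold $n_i$, with no budget. Under a threshold policy, jamming starts when $\nu_i$ reaches $n_i$ and continues until a strong mark. Hence, $\Pr(i\in A_{\bm n}(t))=\od^i_{n_i}$ and
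\begin{equation}\label{eq:static}
A_{\bm n}(t)=\big(A_{\bm n}(t-1)\setminus S(t-1)\big)\cup\{i:\nu_i(t)\ge n_i\}.
\end{equation}

Fix $\Delta\ge\Delta_*$. For $t\le0$, define the barrier and its load by
\begin{equation*}
\Delta_t=(1+\kappa)^{|t|}\Delta,\qquad\bm\tau(t)=\bm n[M+\Delta_t],\qquad\ell_t=\ell(\bm\tau(t)).
\end{equation*}
The cuts $\bm\tau(t)$ are deterministic and nondecreasing in $t$, and they equal $\bm 0$ for all sufficiently negative $t$. Since $\kappa\Delta_t\ge1$, Lemma~\ref{lem:cuts} gives
\begin{equation}\label{eq:speed}
M\le\ell_t\le M+(1+\kappa)\Delta_t,\qquad 0\le\ell_{t-1}-\ell_t\le\kappa\Delta_t+1\le2\kappa\Delta_t .
\end{equation}
Let $A(t)=\{1,\dots,N\}$ as long as $\bm\tau(t)=\bm 0$, and afterwards let
\begin{equation}\label{eq:moving}
A(t)=\big(A(t-1)\setminus S(t-1)\big)\cup\{i:\nu_i(t)\ge\tau_i(t)\}.
\end{equation}
Whether $i\in A(t)$ depends only on the marks of subsystem $i$. Finally, define the event
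\begin{equation*}
\cE_t=\{H_{\bm\tau(t')}(t')\ge M\text{ for all }t'\le t\}.
\end{equation*}
By~\eqref{eq:priority}, on $\cE_t$ no subsystem is jammed below the barrier up to time $t$.

\begin{lemma}\label{lem:sets}
For every $t\le0$, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For $t'\in\{t-1,t\}$, we have $A_{\bm\tau(t)}(t')\subseteq A(t')$ and $\E|A(t')\setminus A_{\bm\tau(t)}(t')|\le\delta\Delta_t/25$. Consequently, $M\le\E|A(t')|\le M+\Delta_t+\delta\Delta_t/20$.
\item On $\cE_{t-1}$, we have $k_i(t)=\nu_i(t)$ for all $i\notin A(t-1)\setminus S(t-1)$.
\item On $\cE_t$, we have $J(t)\subseteq\{i:k_i(t)\ge\tau_i(t)\}\subseteq A(t)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The inclusions in (i) follow by comparing~\eqref{eq:static} with~\eqref{eq:moving}, because earlier cuts of the barrier are at most $\bm\tau(t)$. Let $\varepsilon_t=\E|A(t-1)|-\ell_t$. An element of $A(t)\setminus A_{\bm\tau(t)}(t)$ lies in $A(t-1)\setminus A_{\bm\tau(t)}(t-1)$ and not in $S(t-1)$. Thus, $\E|A(t)|-\ell_t\le(1-\delta)\varepsilon_t$, and~\eqref{eq:speed} gives
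\begin{equation*}
\varepsilon_{t+1}\le(1-\delta)\varepsilon_t+2\kappa\Delta_{t+1},\qquad t<0 .
\end{equation*}
We have $\varepsilon_t=0$ for sufficiently negative $t$, and $(1-\delta)(1+\kappa)\le1-\delta/2$. By induction, $\varepsilon_t\le4\kappa\Delta_t/\delta=\delta\Delta_t/25$. Together with~\eqref{eq:speed} and $\kappa\le\delta/100$, this proves (i).

We prove (ii) by induction. If $i\in S(t-1)$, both ages are zero. This settles the initial times, at which $A(t-1)$ contains all subsystems. If $i\notin A(t-1)$, then~\eqref{eq:moving} and the induction hypothesis give $k_i(t-1)=\nu_i(t-1)<\tau_i(t-1)$. On $\cE_{t-1}$, subsystem $i$ is therefore not jammed at time $t-1$, and $k_i(t)=\nu_i(t)$.

The first inclusion in (iii) follows from~\eqref{eq:priority}. The second follows from (ii) and~\eqref{eq:moving}.
\end{IEEEproof}

The next proposition takes the place of a global attractor assumption.

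\begin{proposition}\label{prop:barrier}
If $\delta^4M\ge10^4$ and $\Delta\ge\Delta_*$, then $\Pr(\cE_0^c)\le5e^{-\varphi(\Delta)}$.
\end{proposition}
\begin{IEEEproof}
We bound $\Pr(\cE_{t-1}\setminus\cE_t)$. This probability is zero if $\bm\tau(t)=\bm 0$, so we may assume $\ell_t\ge M+\Delta_t$. Put $\xi=\delta\Delta_t$, $I=\{i:\tau_i(t)=\tau_i(t-1)\}$, and
\begin{equation*}
Y_1=|A(t-1)|,\qquad Y_2=|A(t)\cap I|,\qquad Y_3=\big|A(t-1)\setminus\big(J(t-1)\cup S(t-1)\big)\big| .
\end{equation*}
We claim that, on $\cE_{t-1}$,
\begin{equation}\label{eq:count}
H_{\bm\tau(t)}(t)\ge Y_2-Y_3 .
\end{equation}
Take $i\in A(t)\cap I$ that is not counted by $Y_3$. There are two cases.

\underline{Case I} ($i\in A(t-1)\setminus S(t-1)$): Then $i\in J(t-1)$, so $k_i(t-1)\ge\tau_i(t-1)=\tau_i(t)$. The subsystem is jammed and its mark is not strong, so its age increases.

\underline{Case II} ($i\notin A(t-1)\setminus S(t-1)$): Then $k_i(t)=\nu_i(t)\ge\tau_i(t)$ by Lemma~\ref{lem:sets}(ii) and~\eqref{eq:moving}.

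In both cases $k_i(t)\ge\tau_i(t)$, which proves~\eqref{eq:count}.

Lemma~\ref{lem:sets}(i) bounds both $\E Y_1$ and $\E Y_2$ by $M+\Delta_t+0.05\xi$. For $i\notin I$, \eqref{eq:decay} gives $\delta\od^i_{\tau_i(t)}\le\od^i_{\tau_i(t-1)}-\od^i_{\tau_i(t)}$. Therefore, by~\eqref{eq:speed},
\begin{equation*}
\E Y_2\ge\sum_{i\in I}\od^i_{\tau_i(t)}\ge\ell_t-\frac{\ell_{t-1}-\ell_t}{\delta}\ge M+\Delta_t-0.02\xi .
\end{equation*}
Both $Y_1$ and $Y_2$ are sums of independent Bernoulli variables. By~\eqref{eq:bernstein} with $x=\xi/4$, each of the inequalities
\begin{equation*}
Y_1\le M+\Delta_t+0.3\xi,\qquad Y_2\ge M+\Delta_t-0.27\xi
\end{equation*}
fails with probability at most $e^{-\varphi(\Delta_t)}$.

Now condition on the marks before slot $t-1$, and suppose that $\cE_{t-1}$ and the bound on $Y_1$ hold. By Lemma~\ref{lem:sets}(iii), the set $A(t-1)\setminus J(t-1)$ has exactly $Y_1-M$ elements. Thus, $Y_3$ is conditionally a sum of independent Bernoulli variables with mean at most $(1-\delta)(\Delta_t+0.3\xi)\le\Delta_t-0.7\xi$. Except with conditional probability $e^{-\varphi(\Delta_t)}$, we have $Y_3\le\Delta_t-0.45\xi$.

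When all three bounds hold, \eqref{eq:count} gives $H_{\bm\tau(t)}(t)\ge M$. Hence, $\Pr(\cE_{t-1}\setminus\cE_t)\le3e^{-\varphi(\Delta_t)}$. Finally, $\varphi(\Delta_t)\ge(1+\kappa|t|)\varphi(\Delta)\ge\varphi(\Delta)+|t|$. Summing over $t\le0$ proves the claim, as $3/(1-e^{-1})<5$.
\end{IEEEproof}

We now turn this one-sided estimate into a bound on $Q(\mu)$ on both sides of $\lambda^*$. Define the margin
\begin{equation}\label{eq:margin}
\Theta(\mu)=\min\{|D(\mu)-M|,\,M\}.
\end{equation}

\begin{lemma}\label{lem:mismatch}
If $\delta^4M\ge10^4$, then for all $\mu\ge0$,
\begin{equation*}
\E[Q(\mu)]\le C\delta^{-3}\sqrt M\,\exp\big(-c\,\delta^6\Theta(\mu)^2/M\big).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Write $\Theta=\Theta(\mu)$. By the Cauchy--Schwarz inequality, it suffices to prove
\begin{equation}\label{eq:two}
\|Q(\mu)\|_2\le C\delta^{-3}\sqrt M,\qquad\Pr(Q(\mu)>0)\le Ce^{-c\delta^6\Theta^2/M}.
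\end{equation}

Let $\bm n^*=\bm n[M]$. Comparing loads shows that $\bm n(\mu)\le\bm n^*$ for $\mu<\lambda^*$, and $\bm n(\mu)\ge\bm n^*$ for $\mu\ge\lambda^*$. Hence, $Q(\mu)\le|H_{\bm n^*}(0)-M|$. Construct the barrier for some $\Delta\ge\Delta_*$. Then $\bm\tau(0)\le\bm n^*$; let $I^*=\{i:\tau_i(0)<n_i^*\}$. On $\cE_0$, Lemma~\ref{lem:sets}(iii) shows that $H_{\bm n^*}(0)\le|A(0)|$, and that every jammed subsystem with $k_i(0)<n_i^*$ lies in $A(0)\cap I^*$. By~\eqref{eq:priority},
\begin{equation*}
Q(\mu)\le Z:=\big||A(0)|-M\big|+|A(0)\cap I^*|\qquad\text{on }\cE_0 .
\end{equation*}
Lemma~\ref{lem:sets}(i) and~\eqref{eq:decay} give
\begin{equation*}
0\le\E|A(0)|-M\le1.05\Delta,\qquad\E|A(0)\cap I^*|\le\frac{\ell_0-\ell(\bm n^*)}{\delta}+\frac{\Delta}{25}\le\frac{2\Delta}{\delta}.
\end{equation*}
A sum of independent Bernoulli variables with mean $m$ has fourth central moment at most $m+3m^2$. Since $\Delta\ge\sqrt M$, it follows that $\|Z\|_4\le C\Delta/\delta$.

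Let $Z^{(j)}$ and $\cE^{(j)}$ denote $Z$ and $\cE_0$ for $\Delta=2^j\Delta_*$. The event $\cE^{(j)}$ is certain for large $j$, and $\varphi(2^j\Delta_*)\ge2^j$. We split according to the first $j$ for which $\cE^{(j)}$ occurs. H\"older's inequality and Proposition~\ref{prop:barrier} yield
\begin{equation*}
\|Q(\mu)\|_2\le\|Z^{(0)}\|_2+\sum_{j\ge1}\|Z^{(j)}\|_4\big(1-\Pr(\cE^{(j-1)})\big)^{1/4}
\le\frac{C\Delta_*}{\delta}\Big(1+\sum_{j\ge1}2^je^{-2^{j-3}}\Big).
\end{equation*}
This is the first bound in~\eqref{eq:two}.

For the second, take $\Delta=\delta\Theta/4\le M$. If $\Delta<\Delta_*$, then $\delta^6\Theta^2/M<400^2$, and the bound is trivial. Otherwise, Proposition~\ref{prop:barrier} gives $\Pr(\cE_0^c)\le5e^{-c\delta^4\Theta^2/M}$. It remains to consider $\cE_0$.

\underline{Case I} ($\mu<\lambda^*$): Here $D(\mu)\ge M+\Delta$, so $\bm n(\mu)\le\bm\tau(0)$. Thus, $Q(\mu)=0$ on $\cE_0$.

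\underline{Case II} ($\mu\ge\lambda^*$): Here $\bm\tau(0)\le\bm n(\mu)$. Let $I=\{i:\tau_i(0)<n_i(\mu)\}$ and
\begin{equation*}
B=\big\{i\in I:\ \nu_i(0)=\tau_i(0),\ i\notin A(-1)\setminus S(-1)\big\}\subseteq A(0).
\end{equation*}
On $\cE_0$, every $i\in B$ has $k_i(0)=\tau_i(0)<n_i(\mu)$ by Lemma~\ref{lem:sets}(ii). Hence, $H_{\bm n(\mu)}(0)\le|A(0)\setminus B|$.

Under the fixed threshold $\tau_i(0)$, a subsystem $i\in I$ would have age exactly $\tau_i(0)$ at time zero with probability $\delta_i\od^i_{\tau_i(0)}$. In that event, $\nu_i(0)=\tau_i(0)$ and $i\notin A_{\bm\tau(0)}(-1)\setminus S(-1)$. So $i\in B$ unless $i\in A(-1)\setminus A_{\bm\tau(0)}(-1)$. Moreover, $\sum_{i\in I}\od^i_{\tau_i(0)}\ge\ell_0-D(\mu)\ge\Theta$. Lemma~\ref{lem:sets}(i) now gives $\E|B|\ge\delta\Theta-\Delta/25$, and
\begin{equation*}
\E|A(0)\setminus B|\le M+1.09\Delta-\delta\Theta\le M-\delta\Theta/2 .
\end{equation*}
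The events $\{i\in A(0)\setminus B\}$ are independent. By~\eqref{eq:bernstein}, $\Pr(|A(0)\setminus B|>M)\le e^{-\delta^2\Theta^2/(12M)}$, which completes the proof of~\eqref{eq:two}.
\end{IEEEproof}

\subsection{Optimality Gap of Whittle's Index Jamming Policy}
The bound of Lemma~\ref{lem:mismatch} is not integrable in $\mu$. Since we allow unbounded indices, large values of $\mu$ need a separate argument. Put
\begin{equation}\label{eq:mu0}
\mu_0=\frac{1000\,G^*}{\delta^3M}.
\end{equation}
Note that $\mu_0\ge\lambda^*$, because $\lambda^*M\le G^*$.

\begin{lemma}\label{lem:tail}
If $G^*>0$ and $\mu\ge\mu_0$, then $\E[Q(\mu)]\le2e^{-M/2}(\mu_0/\mu)^{M/4}$.
\end{lemma}
\begin{IEEEproof}
Let $n_i=n_i(\lambda^*)$ and $m_i=n_i(\mu)\ge n_i$. We ignore the subsystems with $m_i=\infty$, which do not contribute to $Q(\mu)$. Put $\gamma=G^*/(\delta\mu M)\le1$ and $\zeta=2\sqrt\gamma/\delta$. By~\eqref{eq:growth},
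\begin{equation}\label{eq:climb}
b_i^{m_i-k}\le\frac{W_i(k)}{\delta\mu},\qquad0\le k\le m_i .
\end{equation}
Call subsystem $i$ \emph{assisted} at time $t$ if, since its last reset and before time $t$, it has been jammed at an age below $n_i$. Write $H_{\bm n(\mu)}(0)=U+V$, where $V$ counts the assisted subsystems and $U$ the others. We show that
\begin{equation}\label{eq:pgf}
\E(1+z)^U\le e^{zM\zeta},\qquad\E(1+z)^V\le e^{zM\zeta},\qquad z\ge0 .
\end{equation}

A subsystem counted by $U$ reached age $n_i$ without being jammed, and has had no strong mark since. It therefore belongs to $A_{\bm n(\lambda^*)}(n_i-m_i)$ and has no strong mark in the last $m_i-n_i$ slots. These necessary conditions are independent across subsystems and have probabilities $\od^i_{n_i}b_i^{m_i-n_i}$. Since $n_i(\cdot)$ is constant on $[\lambda^*,W_i(n_i))$, we have
\begin{equation*}
\sum_i\od^i_{n_i}W_i(n_i)\le\lambda^*D(\lambda^*)+\int_{\lambda^*}^\infty D(x)\,dx\le G^*.
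\end{equation*}
By~\eqref{eq:climb}, the probabilities add up to at most $M\gamma\le M\zeta$. This proves~\eqref{eq:pgf} for $U$.

For $V$, let $\psi_i(t)=b_i^{(m_i-k_i(t))^+/2}$ if $i$ is assisted at time $t$, and $\psi_i(t)=0$ otherwise. An assisted subsystem avoids a reset with probability at most $b_i$, and then $\psi_i$ grows by a factor of at most $b_i^{-1/2}$. Any other subsystem becomes assisted only if it is jammed at an age $k<n_i$ and is not reset. Its next value of $\psi_i$ then has conditional mean at most $b_i^{(m_i-k)/2}$. This is at most $\sqrt\gamma$, by~\eqref{eq:climb} and $W_i(k)\le\lambda^*\le G^*/M$. With $\rho=\sqrt{1-\delta}$, we obtain
\begin{equation*}
\E[\psi_i(t+1)\mid\text{marks before slot }t]\le\rho\,\psi_i(t)+\sqrt\gamma\,\ind\{i\in J(t)\}.
\end{equation*}
Let $f(z)=\E\prod_i(1+z\psi_i(t))$, which does not depend on $t$. The variables $\psi_i(t+1)$ are conditionally independent, and $|J(t)|=M$. Using $1+x+y\le(1+x)e^y$ for $x,y\ge0$, we get $f(z)\le f(\rho z)e^{zM\sqrt\gamma}$. Iterating, with $1-\rho\ge\delta/2$ and $f(0+)=1$, gives $f(z)\le e^{zM\zeta}$. Every subsystem counted by $V$ has $\psi_i(0)=1$, so~\eqref{eq:pgf} holds for $V$.

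Finally, $2e\zeta=4e\sqrt{\mu_0/(1000\mu)}\le e^{-1}\sqrt{\mu_0/\mu}$. Take $1+z=1/(2\zeta)\ge e$, so that $x^+\le(1+z)^x$ for all real $x$. For $Y\in\{U,V\}$, \eqref{eq:pgf} gives
\begin{equation*}
\E(Y-M/2)^+\le(2e\zeta)^{M/2}\le e^{-M/2}(\mu_0/\mu)^{M/4}.
\end{equation*}
The lemma follows from $Q(\mu)\le(U-M/2)^++(V-M/2)^+$.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{th:main}
There are absolute constants $C,c>0$ with the following property. Let $1\le M<N$. Let every subsystem have $p_i,q_i\in(0,1)$, $p_i(1-q_i)\ge\delta>0$, and a penalty satisfying Assumption~\ref{as:pen}. Then Whittle's policy, with ties broken by channel label, satisfies, from every initial state,
\begin{equation}\label{eq:main}
\GO-\GW\le G^*-\GW\le\frac{C\sqrt M}{\delta^4}\int_0^{\mu_0}\exp\Big(-\frac{c\,\delta^6\,\Theta(\mu)^2}{M}\Big)\,d\mu ,
\end{equation}
where $G^*$, $\Theta$, and $\mu_0$ are given by~\eqref{eq:dual}, \eqref{eq:margin}, and~\eqref{eq:mu0}. In particular, with a larger absolute constant $C$,
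\begin{equation}\label{eq:ratio}
\GW\ge\Big(1-\frac{C}{\delta^7\sqrt M}\Big)^{\!+}G^*\ge\Big(1-\frac{C}{\delta^7\sqrt M}\Big)\GO .
\end{equation}
\end{theorem}
\begin{IEEEproof}
If $G^*=0$, all gains vanish by Proposition~\ref{prop:gap}. Assume $G^*>0$, and take $c\le1/2$. Since $\Theta\le M$, the integrand in~\eqref{eq:main} is at least $e^{-c\delta^6M}$.

If $\delta^4M<10^4$, the right-hand side of~\eqref{eq:main} is at least
\begin{equation*}
1000\,Ce^{-10^4c}\,\frac{G^*}{\delta^{7}\sqrt M}\ge10\,Ce^{-10^4c}\,G^*.
\end{equation*}
This exceeds $G^*$ for a large enough $C$, and~\eqref{eq:main} follows from $\GW\ge0$.

If $\delta^4M\ge10^4$, split the integral in~\eqref{eq:gap} at $\mu_0$. Lemma~\ref{lem:mismatch} bounds the first part as required. By Lemma~\ref{lem:tail},
\begin{equation*}
\int_{\mu_0}^\infty\E[Q(\mu)]\,d\mu\le\frac{2\mu_0e^{-M/2}}{M/4-1}\le\mu_0e^{-M/2},
\end{equation*}
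which is at most the integral in~\eqref{eq:main}. This proves~\eqref{eq:main}. Bounding the integrand by one gives~\eqref{eq:ratio}.
\end{IEEEproof}

\begin{remark}
The penalty of the unattacked system is nonnegative, so the ratio guarantee in~\eqref{eq:ratio} also holds for the total average penalty, which is the objective in~\cite{source}. Theorem~\ref{th:main} further shows that the explicit quantity $G^*$ determines the worst-case damage up to a factor $1+O(1/\sqrt M)$ for fixed $\delta$. We have not optimized the constants, and the bound is not informative for small budgets.
\end{remark}

In~\eqref{eq:main}, only the prices at which the demand is within $O(\sqrt M)$ of the budget contribute appreciably. For typical budgets, there are few such prices.

\begin{corollary}\label{cor:generic}
In the setting of Theorem~\ref{th:main}, fix $\delta$, let $M=\lfloor\alpha N\rfloor$, and let $N\to\infty$.
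\begin{enumerate}[label=(\roman*)]
\item Suppose that the subsystems belong to finitely many fixed classes whose proportions converge. For every $\alpha\in(0,1)$ outside a countable set, $G^*-\GW=O(e^{-c'N})$ for some $c'>0$.
\item Suppose that the subsystems are drawn independently from a fixed distribution under which $\os^i_0\le K$ almost surely, for some constant $K$. For Lebesgue-almost every $\alpha\in(0,1)$, the expectation of $G^*-\GW$ over the draw is $O(1)$.
\end{enumerate}
The constants may depend on $\delta$, $\alpha$, and the classes or the distribution.
\end{corollary}
\begin{IEEEproof}
In both cases $G^*\le\sum_i\os^i_0=O(N)$. Thus, $\mu_0$ is bounded by an integer $h$ that depends neither on $N$ nor on the draw.

For (i), let $\beta_j$ be the limiting proportions. The set of all sums $\sum_j\beta_j\od^j_{n_j}$, with $n_j\in\N\cup\{\infty\}$, is countable and compact. The distance of $D(\mu)/N$ from this set tends to zero uniformly in $\mu$. If $\alpha$ lies outside the set, then $\inf_\mu\Theta(\mu)$ grows linearly in $N$, and~\eqref{eq:main} gives the claim.

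For (ii), let $g(\mu)=\E[D(\mu)]/N$, which does not depend on $N$, and put $x=|g(\mu)-\alpha|\le1$. By Hoeffding's inequality, $|D(\mu)-Ng(\mu)|\le Nx/2$ except with probability $2e^{-Nx^2/2}$. When this inequality holds, $\Theta(\mu)\ge\alpha Nx/2-1$. Hence, \eqref{eq:main} gives
\begin{equation*}
\E[G^*-\GW]\le C'\sqrt N\int e^{-c'N(y-\alpha)^2}\,\pi_h(dy),
\end{equation*}
where $\pi_h$ is the image under $g$ of Lebesgue measure on $[0,h]$, and $C',c'>0$ do not depend on $N$. By the Hardy--Littlewood maximal inequality for finite measures, almost every $\alpha$ satisfies $\sup_{\epsilon>0}\pi_h([\alpha-\epsilon,\alpha+\epsilon])/\epsilon<\infty$ for all integers $h$. For such $\alpha$, splitting the integral into shells of width $N^{-1/2}$ shows that it is $O(N^{-1/2})$.
\end{IEEEproof}

For the EAoII, $s_k\le k$, so the condition in (ii) holds with $K=1/\delta$. Thus, (ii) applies to every distribution of $(p_i,q_i,r_i)$ with $p_i(1-q_i)\ge\delta$.

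\section{Worst-Case Results}\label{sec:lower}
This section shows that~\eqref{eq:ratio} cannot be improved in its dependence on $M$, and that it fails without a lower bound on the delivery probabilities. We use two classes of subsystems, both with the EAoII penalty~\eqref{eq:eaoii}.

A \emph{fast} subsystem has $p=q=r=1/2$. Then $\sigma_j=2^{-j}$ and $\od_n=2/(2^n+1)$. By~\eqref{eq:index} and~\eqref{eq:increment}, its index $W_{\mathrm f}$ is strictly increasing and at most $1/2$, with $W_{\mathrm f}(0)=1/5$ and $W_{\mathrm f}(1)=11/40$.

A \emph{slow} subsystem has $p=q=1-\eta$ and $r=v\eta^2$, where $v>0$ is fixed and $\eta$ is small. Write $\delta_{\mathrm s}=\eta(1-\eta)$ and $b=1-\delta_{\mathrm s}$. Since $\sigma_j\le rj$, we have $s_k\le rk^2$ and $\os_0\le r/\delta_{\mathrm s}^2$. From~\eqref{eq:index}, its index satisfies
\begin{equation}\label{eq:slow}
W_{\mathrm s}(0)=\frac{pqr}{(\delta_{\mathrm s}+br)(\delta_{\mathrm s}+2br)}\xrightarrow[\eta\to0]{}v,\qquad
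W_{\mathrm s}(k)\le r\sum_{j\ge1}jb^{(j-k-1)^+}\le r\Big(k+\frac1{\delta_{\mathrm s}}\Big)^2 .
\end{equation}
A slow subsystem yields a gain of order one only if it is jammed almost without interruption for about $1/\eta$ slots. The next lemma shows that rare bursts of fast subsystems prevent this.

\begin{lemma}\label{lem:slow}
Fix $n\ge1$ and $v\in(W_{\mathrm f}(n-1),W_{\mathrm f}(n))$. Consider Whittle's policy on a network of fast and slow subsystems. Suppose that for every $t$, given the marks before slot $t$, the probability that at least $M$ fast subsystems have age at least $n$ at time $t+n$ is at least $\sqrt\eta$. Then each slow subsystem has gain $O(\sqrt\eta)$ as $\eta\to0$, with constants depending only on $n$ and $v$.
\end{lemma}
\begin{IEEEproof}
Choose $\theta>0$ with $v(1+\theta)^2<W_{\mathrm f}(n)$, and let $K=\lfloor\theta/\eta\rfloor$. For small $\eta$, \eqref{eq:slow} gives $W_{\mathrm s}(k)<W_{\mathrm f}(n)$ for all $k\le K$. Whenever $M$ fast subsystems have age at least $n$, a slow subsystem of age at most $K$ is therefore not jammed, and it is reset with probability $1-\eta\ge1/2$. Dividing the time since its last reset into blocks of $n+1$ slots gives
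\begin{equation*}
\Pr(k(0)=j)\le\big(1-\sqrt\eta/2\big)^{\lfloor\min\{j,K\}/(n+1)\rfloor}\,b^{(j-K)^+}.
\end{equation*}
The ages $j\le K$ contribute $O(\eta^{-3/2})$ to $\E[k(0)^2]$. The others contribute $O(\eta^{-3}e^{-c'/\sqrt\eta})$ for some $c'>0$. The gain is at most $v\eta^2\,\E[k(0)^2]=O(\sqrt\eta)$.
\end{IEEEproof}

\begin{theorem}\label{th:lower}
The following statements hold for two-class networks with the EAoII penalty.
\begin{enumerate}[label=(\roman*)]
\item There are absolute constants $c,\delta_0,M_0>0$ such that, for all $M\ge M_0$ and $0<\delta\le\delta_0$, some network with $M<N\le3M/2$ and $\min_ip_i(1-q_i)\ge\delta$ has $\GO>0$ and
\begin{equation*}
\GW\le\Big(1-c\min\Big\{1,\sqrt{\frac{\log(1/\delta)}{M}}\Big\}\Big)\GO .
\end{equation*}
\item For every $M\ge1$ and $\epsilon>0$, some network with $N=2M$ has $\GW<\epsilon\,\GO$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
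For (i), take $n=1$, $v=1/4$, and $\eta=2\delta$. Both classes then have delivery probability at least $\delta$ under jamming, if $\delta\le1/4$. Let $c_0\le1/17$ be a small absolute constant. Let $m$ be the largest integer not exceeding $c_0\min\{M,\sqrt{M\log(1/\eta)}\}$ for which $M'=M-m$ is a multiple of four. For large $M_0$ and small $\delta_0$, we have $m\ge50\sqrt M$ and $W_{\mathrm s}(0)>1/5$. The network has $m$ slow and $3M'/2$ fast subsystems. Since $D(\mu)=N$ for $\mu<1/5$ and $D(1/5)=m+M'=M$, we have $\lambda^*=1/5$.

Whittle's policy jams at least $M'$ fast subsystems in every slot. Given the past, the number of fast subsystems with positive age at the next time therefore stochastically dominates a sum of independent binomial variables
\begin{equation*}
Y=\mathrm{Bin}(M',3/4)+\mathrm{Bin}(M'/2,1/2),\qquad\E Y=M'.
\end{equation*}
The first term is at least its mean with probability at least $1/2$, because an integer mean of a binomial law is a median. Since $m\le M'/16$, the standard lower bound on binomial tails, obtained from Stirling's formula, shows that the second term exceeds its mean by at least $m$ with probability at least $ce^{-Cm^2/M}$. Choose $c_0$ such that $Cc_0^2\le1/4$. Then $\Pr(Y\ge M)\ge c\eta^{1/4}/2\ge\sqrt\eta$ for small $\delta_0$, and Lemma~\ref{lem:slow} applies. By~\eqref{eq:loss} with $\lambda=1/5$, each slow subsystem has
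\begin{equation*}
L_i\ge W_{\mathrm s}(0)-\tfrac15-O(\sqrt\eta)\ge\tfrac1{25}
\end{equation*}
for small $\delta_0$. Hence, $\GW\le G^*-m/25$.

Now consider the policy that always jams all slow subsystems and the $M'$ oldest fast ones. Its gain is $G^*-\sum_iL_i$, and the slow subsystems have $L_i=0$. Jamming a fast subsystem of age zero contributes nothing to $R_i$, because $W_{\mathrm f}(0)=\lambda^*$. The number of unjammed fast subsystems with positive age is distributed as $(Y-M')^+$. Theorem~\ref{th:single} gives
\begin{equation*}
\sum_iL_i\le2\big(\tfrac12-\tfrac15\big)\E(Y-M')^+\le\sqrt M .
\end{equation*}
Therefore, $\GO-\GW\ge m/25-\sqrt M\ge m/50$. Every subsystem has $\os_0^i\le1$, so $\GO\le N\le3M/2$. The relative gap is at least $m/(75M)$, which proves (i).

For (ii), take $M$ subsystems of each class. Fix $n$ and $v\in(W_{\mathrm f}(n-1),W_{\mathrm f}(n))$. Let $\eta$ be small enough that $\sqrt\eta\le2^{-nM}$ and $W_{\mathrm s}(0)>W_{\mathrm f}(n-1)$. With probability $2^{-nM}$, all marks of the fast subsystems in $n$ given slots are lost, so Lemma~\ref{lem:slow} applies. A fast subsystem of age below $n$ is outranked by all $M$ slow ones and is never jammed. By~\eqref{eq:conservation}, its jamming rate is at most $\od_n\le2^{1-n}$. By~\eqref{eq:loss} with $\lambda=1/2$, its gain is at most $2^{-n}$. Thus, $\GW\le M(2^{-n}+O(\sqrt\eta))$. Always jamming the slow subsystems gives, by~\eqref{eq:loss} with $\lambda=0$, a gain of at least $MW_{\mathrm s}(0)\ge M/5$. Choosing $n$ large and then $\eta$ small proves (ii).
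\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:lower} compares Whittle's policy with a feasible policy, so the loss is not caused by the relaxation. Together with Theorem~\ref{th:main}, it shows that the worst-case relative gap has exact order $1/\sqrt M$ for every fixed $\delta\le\delta_0$. Taking $\delta=e^{-M}$ in (i) gives networks with $M,N\to\infty$ on which the policy loses a constant fraction of the optimal gain, and also of the optimal total penalty. For heterogeneous networks, asymptotic optimality therefore requires some uniformity in the parameters.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We gave a performance guarantee for the index jamming policy of~\cite{source} in finite heterogeneous networks. For nondecreasing age penalties with finite means, and channels that deliver with probability at least $\delta$ under jamming, its relative gap is at most $C\delta^{-7}/\sqrt M$, whatever the number of sources. For fixed small $\delta$, this order in $M$ is exact. The dependence on $\delta$ remains open: our upper bound is polynomial in $1/\delta$, whereas our lower bound grows as $\sqrt{\log(1/\delta)}$. Channels with memory and imperfectly overheard acknowledgments are also not covered by our analysis.

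\end{document}
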